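# A NEARLY OPTIMAL LOWER BOUND FOR SHIFT-AND-INVERT METHODS FOR THE MULTIVARIATE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh quotient iteration extends to the multivariate eigenvalue problem (MEP) with $m$ blocks, at a cost of $m+1$ shifted linear solves per step. We ask whether any method built from such solves can be as efficient as it is for the classical eigenvalue problem. We consider randomized algorithms that access a matrix of order $n$ only through products, shifted solves and inertia counts, the last two with an exponentially small backward error. For $m\le2$, polylogarithmically many queries reach any inverse polynomial residual. We prove that for every $\gamma\in(0,1)$ and every fixed $m\ge m_0(\gamma)=O(1/\gamma)$, more than $n^{1-\gamma}$ queries are needed in the worst case to reach residual $n^{-C(\gamma)}$. The bound applies to finding any solution, including a saddle point. It is nearly optimal, since $n$ products determine the matrix.

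**Key words.** multivariate eigenvalue problem, Rayleigh quotient iteration, Riemannian Newton method, Jacobi–Davidson method, global convergence, query complexity

**AMS subject classifications.** 65F15, 65K05, 68Q17, 62H20

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, and split $x\in\mathbb R^n$ into blocks $x_i\in\mathbb R^{n_i}$ according to a partition $\mathcal P_m=\{n_1,\dots,n_m\}$ of $n$. The multivariate eigenvalue problem (MEP) asks for $x$ and $\Lambda=\operatorname{diag}\{\lambda_1I_{n_1},\dots,\lambda_mI_{n_m}\}$ with

$$
Ax=\Lambda x,\qquad x\in\mathcal M:=\{x:\ \|x_i\|=1,\ i=1,\dots,m\}. \tag{1.1}
$$

Its solutions are the critical points of $r(x)=x^\top Ax$ on $\mathcal M$, so one always exists. The problem comes from canonical correlation analysis [14, 13, 8]. We measure accuracy by

$$
\operatorname{res}(x)=\min_\Lambda\|Ax-\Lambda x\|,
$$

where the minimum is attained at $\lambda_i=x_i^\top(Ax)_i$ [22, Proposition 3.6].

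For $m=1$, shifted linear solves remove the slow convergence of the power method. The Rayleigh quotient iteration (RQI) is the standard example [17]. Zhang [22] extended RQI to every $m$ as a Riemannian Newton method, whose step consists of $m+1$ solves with $A-\Lambda$. He proved local quadratic convergence at nondegenerate solutions and observed good global behavior in experiments. He also proposed line search, trust-region [1] and Jacobi–Davidson [20] strategies for globalization. Related iterations are studied in [15, 16].

For fixed $m$, one step costs about as much as one classical RQI step. What remains to be understood is the number of steps. Can some globalization, some choice of shifts or some subspace acceleration solve every MEP with few solves?

In this paper we show that the answer is no, once $m$ is a sufficiently large constant. For $m\ge m_0(\gamma)$, every algorithm that accesses $A$ through products, backward stable shifted solves and inertia counts needs more than $n^{1-\gamma}$ queries, in the worst case, to find any $x\in\mathcal M$ with $\operatorname{res}(x)\le n^{-C}$ (Theorem 2.3). Reading the whole matrix takes $n$ queries, whereas $O(\log^2n)$ suffice for $m\le2$. The accuracy in such a result has to be polynomially small, since gradient ascent reaches residual $\epsilon$ with $O(\epsilon^{-2})$ products [5].

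Earlier hardness results do not address this question. Maximizing $r$ is NP-hard when $m$ is part of the input [18]. For fixed $m$, however, algebraic methods that read all of $A$ approximate the maximum in polynomial time [3, 10, 4]. Lower bounds for extreme eigenvalues are known when only products are allowed [19, 6], but shifted solves overcome them. Lower bounds for stationary points [21, 7, 12] concern general smooth functions and local oracles. Here the function is a quadratic form, and a single solve depends on the entire matrix. We know of no earlier lower bound for the MEP that allows solves.

The proof borrows several ideas. Hiding a stationary point at the end of a long ridge goes back to Aldous [2] and Vavasis [21]. Using one hard region for the maximum and another for the minimum appears in [12]. Encoding a computation by penalty terms and a lightly weighted output is done in [9]. We also use standard additive secret sharing. The new ingredients are an embedding into the MEP that controls *all* of its solutions with a bounded number of blocks, and a simulation showing that a solve reveals only a few table entries.

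Section 2 specifies the model and states the results. Section 3 constructs a hard function on a sphere, and section 4 embeds it into an MEP. Section 5 simulates the queries and completes the proof. Section 6 discusses the scope of the theorem.

## 2. Preliminaries

We write $n_+(S)$ for the number of positive eigenvalues of a symmetric matrix $S$.

**Definition 2.1.** An *$\eta$-oracle* for $A$ answers two kinds of queries. Given $v$, it returns $Av$. Given any block-scalar shift $\Lambda$ and any vector $b$, it returns a vector $y$ and an integer $\nu$ such that

$$
\|(A-\Lambda)y-b\|\le\eta\|y\|,\qquad n_+(A-\Lambda-\eta I)\le\nu\le n_+(A-\Lambda+\eta I). \tag{2.1}
$$

An algorithm knows $\mathcal P_m$, chooses its queries adaptively, and may use unlimited computation and randomness.

Condition (2.1) is what a symmetric factorization with backward error $\eta$ guarantees. The model contains Zhang's iteration, its MINRES version and the globalizations mentioned above.

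It also contains ordinary eigenvalue computations. Suppose that $\|A-\Lambda\|=O(1)$. Bisection on $\nu$ finds a number $\mu$ within $3\eta$ of the $k$th eigenvalue of $A-\Lambda$ in $O(\log(1/\eta))$ queries. Let $v$ be a corresponding unit eigenvector, and solve with shift $\Lambda+\mu I$ and a random unit vector $b$. Then (2.1) gives $|v^\top b|\le4\eta\|y\|$. With probability at least $1-\sqrt{n\eta}$ we have $|v^\top b|\ge\sqrt\eta$, and hence

$$
\|(A-\Lambda-\mu I)y\|\le5\sqrt\eta\,\|y\|. \tag{2.2}
$$

Two blocks can therefore be handled by a familiar bisection; compare [11].

**Proposition 2.2.** *Let $m\le2$, $\|A\|\le1$, $0<\epsilon<1/2$ and $\eta\le c(\epsilon/n)^3$, where $c>0$ is a small absolute constant. Then $O(\log^2(n/\epsilon))$ queries find $x\in\mathcal M$ with $\operatorname{res}(x)\le\epsilon$, with probability at least $1/2$.*

*Proof.* We may take $\eta=c(\epsilon/n)^3$. For $m=1$, use (2.2). For $m=2$, put $J=\operatorname{diag}\{I,-I\}$, and let $u(t)$ be the approximate unit top eigenvector of $A-tJ$ given by (2.2). The number $u(t)^\top Ju(t)$ is positive at $t=-3$ and negative at $t=3$. Bisect until it changes sign between two points $t_1,t_2$ at distance at most $\sqrt\eta$.

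Choose signs so that $u(t_1)^\top u(t_2)\ge0$. Some convex combination $u$ of these vectors has $u^\top Ju=0$, and $\|u\|\ge1/\sqrt2$. The two top eigenvalues differ by at most $\sqrt\eta$. Thus $x=\sqrt2u/\|u\|$ lies in $\mathcal M$ and has residual $O(\sqrt\eta)$. A union bound gives the stated probability. ∎

Our main result is the following.

**Theorem 2.3.** *For every $\gamma\in(0,1)$ there are constants $m_0=O(1/\gamma)$ and $C=C(\gamma)$ with the following property. Fix $m\ge m_0$, let $n$ be sufficiently large, and put $\eta=\exp(-n^{\gamma/8})$. There are a partition $\mathcal P_m$ of $n$, a random symmetric matrix $A$ with spectrum in $[1/2,1]$, and a randomized $\eta$-oracle for $A$, such that every algorithm making at most $n^{1-\gamma}$ queries outputs $x\in\mathcal M$ with $\operatorname{res}(x)\le n^{-C}$ with probability $o(1)$.*

In particular, for these $m$ no algorithm has a query bound that is polylogarithmic in $n/\epsilon$.

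Throughout the proof,

$$
d=\lceil7/\gamma\rceil,\qquad K=\lfloor n^{1-3/d}\rfloor,\qquad B=10K.
$$

Implied constants may depend on $d$ and $m$, except in expressions $O(d)$. We shall choose four parameters $\epsilon_1,\tau,\xi,\delta$, in this order, each a sufficiently large negative power of $K$. The letter $P$ denotes a bound $K^{O(1)}$ that may change from line to line. Its exponent never depends on the parameter being chosen or on later ones. A quantity is *negligible* if it is $O(K^{-j})$ for every $j$.

A function of one variable is *$K$-smooth* if, for each fixed $j\ge0$, its $j$th derivative is $O(K^j)$ on bounded sets. On a circle, the variable is the angle. We fix five smooth functions:

- $\beta$ is even, equals $1$ on $[0,1/2]$, has $\beta'<0$ on $(1/2,1)$, and vanishes on $[1,\infty)$.
- $\psi$ is nondecreasing, vanishes on $(-\infty,1/3]$, and equals $1$ on $[2/3,\infty)$.
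- $\operatorname{saw}$ has period $1$ and is the identity on $[-1/4,1/4]$.
- $\operatorname{clip}$ is nondecreasing, is the identity on $[-1,1]$, and is locally constant outside $[-2,2]$.
- $\operatorname{sg}$ is odd and equals $1$ on $[1/2,\infty)$.

## 3. A hard function on the sphere

### 3.1. A chain of keys

Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $\{0,\dots,K-1\}$ that fix $0$. Define the *keys*

$$
\kappa_c=\sum_{i=1}^d\pi_i(c)B^{-i}\in[0,1/10)\quad(0\le c<K),\qquad\kappa_{-1}=\kappa_K=0.
$$

We form $d$ tables with $K$ cells each. Cell $\pi_i(c)$ of table $i$ holds the *label* $c$ and a *share* in $[0,1)^3$. The $d$ shares with label $c$ are uniformly random, subject to having sum $(\kappa_{c-1},\kappa_c,\kappa_{c+1})$ modulo $1$. Thus a key gives the addresses of $d$ cells, which together give the next key.

**Lemma 3.1.** *An algorithm that reads at most $K^{1-2/d}$ cells outputs $\kappa_{K-2}$ with probability $O(1/K)$.*

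*Proof.* Make the algorithm finish by reading the $d$ cells addressed by its output. It then makes $T\le2K^{1-2/d}$ reads. Before read number $t$, disclose $\kappa_0,\dots,\kappa_t$ for free. Stop the process if read $t$ completes the set of $d$ cells of some label $c>t$. A correct output forces a stop.

Generate the tables as they are needed. The first $d-1$ shares read for a label are independent and uniform. Unless the process stops, a last share requested at time $t$ depends only on earlier shares and on keys disclosed by time $t+1$. So the undisclosed parts of the permutations stay uniform. A fresh cell therefore has any prescribed label with conditional probability at most $1/(K-2T-2)\le2/K$.

A stop at label $c$ requires $d$ such hits. The probability of a stop is thus at most $K(2T/K)^d=O(1/K)$. ∎

### 3.2. The ridge

Define a smooth curve $\Gamma=(\Gamma_0,\Gamma_1)$ in the plane. It is zero for $\theta\le0$ and constant for $\theta\ge K$. For $\theta\in[c,c+1]$, with $p=c\bmod2$, set

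$$
\Gamma_p(\theta)=\kappa_c,\qquad\Gamma_{1-p}(\theta)=\kappa_{c-1}+\psi(\theta-c)(\kappa_{c+1}-\kappa_{c-1}). \tag{3.1}
$$

These formulas remain valid on $[c-1/3,c+4/3]$.

For $y\in S^3$, put $\theta=B(y_1-1/5)$ and $(t_0,t_1)=B^3(y_2,y_3)$. With $h=B^{-d-1}$, let

$$
\rho=\Big(1-\psi\big(\theta-K+\tfrac32\big)\Big)\prod_{p=0}^1\beta\Big(\frac{t_p-\Gamma_p(\theta)}h\Big),\qquad f(y)=y_4+\operatorname{sg}(y_4)H(y_1)\rho .
$$

Here $H$ is a fixed smooth nondecreasing function that vanishes for $y_1\le-1/5$ and has $H'=1$ for $y_1\ge-1/10$.

**Lemma 3.2.** *If $\|\operatorname{grad}f(y)\|\le\epsilon_0:=B^{-d-5}$, then $|t_p-\kappa_{K-2}|<h$ for $p=K\bmod2$. In particular, $y$ determines $\kappa_{K-2}$.*

*Proof.* Near $\{|y_4|\le1/2\}$ we have $f=y_4$, whose gradient is large there. By symmetry we may assume $y_4>1/2$. In the chart $(y_1,y_2,y_3)$, every partial derivative of $f$ has modulus at most $2\epsilon_0$.

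Suppose that $y_1\le1/5$, so that $\Gamma=0$. For $j=2,3$, neither term of $\partial_jf=-y_j/y_4+H\partial_j\rho$ has the sign of $y_j$. Hence $|y_j|\le2\epsilon_0$, and $\rho=1$ near $y$. But then $\partial_1f=H'-y_1/y_4\ge1/10$, a contradiction.

Thus $y_1>1/5$. We have $\rho>0$, since otherwise $\nabla\rho=0$ and $|\partial_1f|\ge1/5$. Suppose that $\theta\le K-2$. The derivative of $\rho$ along $(1,B^{-2}\Gamma'(\theta))$ is zero, so that of $f$ is $\rho-y_1/y_4+o(1)$. Since $y_1\le3/10$, it follows that $\rho\in[1/8,1/2]$. One of the two factors $\beta$ then lies in $[1/8,1/\sqrt2]$, where $|\beta'|$ is bounded below. So $\partial_2f$ or $\partial_3f$ has order $B^3/h$, again a contradiction.

Therefore $\rho>0$ and $K-2<\theta<K-5/6$. On this interval $\Gamma_p=\kappa_{K-2}$. ∎

The function $f$ varies on scales far below $1/K$, but it has a short description. A *program* starts from $y_1,\dots,y_4$ and performs steps of three kinds:

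(a) an affine combination of earlier values, with coefficients independent of $K$;

(b) a $K$-smooth function of an earlier value, independent of the tables;

(c) a lookup $u\mapsto\sum_{b=0}^{K-1}v_b\,\beta(2(Bu-b))^4$, where $v_b\in[0,1]$ is a function of cell $b$ of one table.

A lookup returns exactly $v_b$ when $|Bu-b|\le1/4$.

**Lemma 3.3.** *The function $f$ is computed by a program with $O(d)$ steps.*

*Proof.* Products are differences of squares. The value $\beta(u/h)$ is obtained by applying $u\mapsto\operatorname{clip}(Bu)$ a total of $d+1$ times and then applying $\beta$. In the same way we obtain clipped versions of $t_0$ and $t_1$. Clipping does not change $\rho$.

Put $\chi(\theta)=\psi(\theta+\frac12)-\psi(\theta-\frac12)$, which is supported in $[-1/6,7/6]$. Then

$$
\rho=\big(1-\psi(\theta+\tfrac12)\big)\beta(t_0/h)\beta(t_1/h)+\sum_{c=0}^{K-2}\rho_c,\qquad
\rho_c=\chi(\theta-c)\prod_{p=0}^1\beta\Big(\frac{t_p-\Gamma_p(\theta)}h\Big).
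$$

By (3.1), $\rho_c$ can be computed in $O(d)$ steps from $y$ and the *record* $(c/B,\kappa_{c-1},\kappa_c,\kappa_{c+1})$.

Fix a parity $p$. Set $u_1=t_p$ and $u_{i+1}=\operatorname{saw}(Bu_i)$. At the argument $u_i$, look up in table $i$ the share and the number $\ell_i=\text{label}/B$. Form a tentative record from $\ell_1$ and $\operatorname{saw}$ of the sum of the shares. Evaluate the formula for $\rho_c$ on this record, and multiply the result by

$$
V=\prod_{i=1}^d\Big[\beta\big(B(\ell_i-\ell_1)\big)\sum_{b=0}^{K-1}\beta\big(4(Bu_i-b)\big)\Big]\cdot\sum_{\substack{0\le c\le K-2\\ c\equiv p}}\beta(B\ell_1-c).
$$

If $V\ne0$, all lookups are exact and return a common label $c\equiv p$. The record is then genuine and the product equals $V\rho_c$. Conversely, suppose that $\rho_c\ne0$ for some $c\equiv p$. Then $|t_p-\kappa_c|<h$, so $|Bu_i-\pi_i(c)|\le1/8$ for every $i$. The lookups return the label $c$, and $V=1$.

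The product therefore equals $\sum_{c\equiv p}\rho_c$ everywhere. Adding the two parities and the first term gives $\rho$, and hence $f$. ∎

### 3.3. From the program to a sum of gates

Choose a smooth odd function $a$ with $a'>0$ and $a(t)=t^2$ for $t\ge1/2$. For $z\in S^1$, define

$$
g(z,u)=a(z_1)+\operatorname{sg}(z_1)(2z_2u-u^2).
$$

On $\pm z_1\ge1/2$ this equals $\pm(1-(z_2-u)^2)$. If $|u|$ is below a small constant, $g(\cdot,u)$ has exactly two critical points. Both have $z_2=u$, and the critical values are $\pm1$.

For each step $k$ of kind (a) or (b), introduce a circle $z^{(k)}$ and the *gate* $g(z^{(k)},u)$. Here $u$ is $c_k$ times the expression of the step, in which an earlier value is read as $z_2^{(i)}/c_i$. The constants $c_k>0$ are chosen successively, so small that $|u|$ is small for all values of the earlier variables.

For a lookup with input circle $z=z^{(i)}$, put $\beta_b(z)=\frac12\beta(2(Bz_2/c_i-b))$. Since $\beta_b\beta_{b'}=0$ for $b\ne b'$, the vector

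$$
E(z)=\Big(\sum_b\sqrt{v_b}\,\beta_b^2,\ \ \sum_b\sqrt{1-v_b}\,\beta_b^2,\ \ \big(1-\textstyle\sum_b\beta_b^4\big)^{1/2}\Big) \tag{3.2}
$$

has unit length. Introduce $\zeta\in S^2$ and the gate $\zeta^\top E(z)$. Its critical points in $\zeta$ are $\pm E(z)$, with values $\pm1$. At both of them the result of the lookup is $16\zeta_1^2$, which two further gates of the first type compute.

Let $Y$ collect $y$ and all these $O(d)$ unit vectors. Write $Y_1,Y_2,\dots$ for its coordinates, and put $Y_0=1$. Let $g_k$ be the gates, and let $g_*$ be the second coordinate of the output circle. Each of these functions is a sum of $O(1)$ terms

$$
F(z^{(i)})\,\tilde F(z^{(j)})\,Y_l\,Y_{l'}, \tag{3.3}
$$

where $F$ and $\tilde F$ are $K$-smooth. Within one function, all terms use the same pair of circles $(i,j)$, possibly with $i=j$.

**Lemma 3.4.** *The parameter $\epsilon_1$ can be chosen so that the following holds. For arbitrary weights $\omega_k,\omega_*\in[1,900]$, let*

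$$
\Phi_\omega=\sum_k\omega_kg_k+\epsilon_1\omega_*g_* .
$$

*If $\|\operatorname{grad}\Phi_\omega(Y)\|\le\epsilon_1^2$, then $\|\operatorname{grad}f(y)\|\le\epsilon_0$.*

*Proof.* Let $e_k$ be the distance from the variable of gate $k$ to the nearer of its two critical points, with the earlier variables fixed. The gradient of $g_k$ in its own variable has norm at least a constant times $e_k$. Its full gradient vanishes when $e_k=0$, because the critical values are constant. So the full gradient has norm at most $Pe_k$. Backward induction from the last gate gives $e_k\le P\epsilon_1$ for all $k$.

Now move the variables, in forward order, to these critical points. We reach a point $\bar Y$ within $P\epsilon_1$ of $Y$ and with the same $y$. It lies on a smooth sheet, parametrized by $y$, on which every $g_k$ has zero gradient and $g_*$ is a fixed positive multiple of $f$.

Lift a unit tangent vector at $y$ to a tangent vector $v$ of the sheet, so that $\|v\|\le P$. The Hessian of $g_k$ at $\bar Y$ annihilates $v$. In local coordinates, Taylor's formula therefore gives $|dg_k(Y)v|\le P\epsilon_1^2$. It follows that $\epsilon_1|dg_*(\bar Y)v|\le P\epsilon_1^2$. Thus $\|\operatorname{grad}f(y)\|\le P\epsilon_1$. ∎

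## 4. Embedding into the MEP

We must now produce the terms (3.3) from a quadratic form with $O(d)$ blocks. We make the multipliers of a few large blocks follow each circle, and we place many poles of the resolvent just outside the curve that they trace. The resolvent then supplies a basis of functions on the circle.

### 4.1. The poles

Identify $\mathbb R^2$ with $\mathbb C$. Let $L=\lceil K^{1+1/d}\rceil$, $N=\lceil K^{1+2/d}\rceil$ and $\xi\le1/(2L)$. For $a=1,\dots,N$, put $\vartheta_a=2\pi a/N$ and

$$
p_a=\Big(1-\frac1L\Big)\big(e^{\mathrm i\vartheta_a}+\xi e^{3\mathrm i\vartheta_a}\big),\qquad w_a=\frac{1-|p_a|^2}N,\qquad k_a(z)=\frac1{|z-p_a|^2}.
$$

**Lemma 4.1.** *The following hold.*

(i) *The function $\sum_aw_ak_a-1$ is negligible in $C^1(S^1)$.*

(ii) *For every $K$-smooth $F$ there are real numbers $|F_a|\le P$ with $\|F-\sum_aF_aw_ak_a\|_{C^1}\le P\xi$.*

(iii) *For any $b_0,b_1\in\mathbb R$ and $b\in\mathbb R^2$, all but at most six indices $a$ satisfy*

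$$
|b_0+b_1(1+|p_a|^2)+b^\top p_a|\ge\xi(|b_0|+|b_1|)/P .
$$

*Proof.* The function $Nw_ak_a(z)$ is the Poisson kernel $1+2\operatorname{Re}\sum_{j\ge1}(p_a\bar z)^j$. We have $\sum_ap_a^j=0$ for $1\le j<N/3$, and $|p_a|\le1-1/(2L)$. This proves (i).

For (ii), the Fourier series of $F$ beyond degree $L$ is negligible in $C^1$. Set

$$
F_a=\sum_{|j|\le L}\hat F(j)(1-1/L)^{-|j|}e^{\mathrm ij\vartheta_a}.
$$

For $\xi=0$, the sum $\sum_aF_aw_ak_a$ reproduces the truncated series, up to negligible terms of frequency at least $N-L$. Moving the points by at most $\xi$ changes it by at most $P\xi$ in $C^1$.

The expression in (iii) is the value at $\vartheta_a$ of a trigonometric polynomial of degree at most three. Its second harmonic is $2(1-1/L)^2\xi b_1\cos2\vartheta$, and its constant term is $b_0+O(|b_1|)$. So some coefficient is at least a constant times $\xi(|b_0|+|b_1|)$ in modulus. By Lagrange interpolation, every coefficient is at most $O(N^6)$ times the largest modulus at any seven nodes. ∎

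### 4.2. Blocks whose multipliers follow a circle

A block that is coupled to a circle may be maximized or minimized at a solution, and we cannot control which. The next lemma prescribes its multiplier in both cases, while keeping its force on the circle very small. Let $\mu_1,\dots,\mu_4$ be the numbers $\pm\frac18,\pm\frac14$.

**Lemma 4.2.** *Fix $v^+,v^-\in\mathbb R^2$. For small $\delta$ there are uniformly bounded affine maps $\phi_1,\dots,\phi_4:\mathbb R^2\to\mathbb R^2$ such that, for $z\in S^1$, we have $\sum_k\|\phi_k(z)\|^2>3/4$, and*

$$
\varphi(\lambda,z)=\lambda+\sum_{k=1}^4\frac{\|\phi_k(z)\|^2}{\lambda-\mu_k}
$$

*has exactly one critical point $\lambda^\sigma(z)$ on each half-line $\sigma\lambda\ge1/2$, $\sigma=\pm1$. Moreover, in $C^1(S^1)$,*

$$
\sigma/\lambda^\sigma(z)=1+\delta z^\top v^\sigma+O(\delta^2),\qquad\varphi(\lambda^\sigma(z),z)=\mathrm{const}+O(\delta^3). \tag{4.1}
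$$

*Proof.* We prescribe $\|\phi_k(z)\|^2=q+\delta b_k^\top z+\delta^2z^\top C_kz$, where $q=1/\sum_k(1-\mu_k)^{-2}>0.22$. This is a positive trigonometric polynomial of degree at most two. By the Fejér–Riesz theorem it has the form $|c_{-1}\bar z+c_0+c_1z|^2$, so $\phi_k$ exists.

Write $\varphi=\varphi_0+\delta\varphi_1+\delta^2\varphi_2$, and let primes denote $\partial_\lambda$. We have $\varphi_0'(\pm1)=0$, and $\varphi''$ does not vanish on either half-line. By the implicit function theorem,

$$
\lambda^\sigma=\sigma-\delta\frac{\varphi_1'}{\varphi_0''}+O(\delta^2),\qquad
\varphi(\lambda^\sigma,z)=\varphi_0+\delta\varphi_1+\delta^2\Big(\varphi_2-\frac{(\varphi_1')^2}{2\varphi_0''}\Big)+O(\delta^3),
$$

with the right-hand sides evaluated at $\lambda=\sigma$.

The span of the functions $1/(\lambda-\mu_k)$ consists of all polynomials of degree at most three divided by $\prod_k(\lambda-\mu_k)$. Values and first derivatives at $\pm1$ can therefore be prescribed freely. Choose the $b_k$ so that $\varphi_1=0$ and $\varphi_1'=\sigma\varphi_0''z^\top v^\sigma$ at $\lambda=\sigma$. Then choose the $C_k$ to cancel the second-order term for both signs. ∎

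### 4.3. The matrix

The MEP has a block $Y_0$ of size one, one block for each unit vector in $Y$, and nine *carrier* blocks for each circle $z^{(i)}$. This gives $m_0=O(d)$ blocks. We define the matrix through its quadratic form, multiplying linear terms by $Y_0$.

Let $e_1,e_2,e_3\in\mathbb R^2$ have length $10$ and sum zero, so that $\sum_je_je_j^\top=150I$. Arrange the carriers of a circle $z$ in a $3\times3$ array. To the carrier in position $(j,j')$, apply Lemma 4.2 with $v^+=e_j$ and $v^-=e_{j'}$. Give it eight *main* coordinates $s_1,\dots,s_4\in\mathbb R^2$, and add to the form

$$
\sum_{k=1}^4\big(\mu_k\|s_k\|^2+2s_k^\top\phi_k(z)\big).
$$

A *team* $T$ is either a choice of one carrier from each row, with sign $\sigma_T=+1$, or a full row, with sign $\sigma_T=-1$. Each circle has 30 teams. The members of a team can be numbered so that the $j$th has $v^{\sigma_T}=e_j$.

Given a sign for every carrier, call $T$ *active* if all its members have sign $\sigma_T$. Either every row contains a plus, or some row contains only minuses. Hence the number $\nu_i$ of active teams of circle $i$ satisfies

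$$
1\le\nu_i\le30\quad\text{for every choice of signs.} \tag{4.2}
$$

Consider all indices $\alpha=(i,T,l,a)$, where $T$ is a team of circle $i$, $Y_l$ is a coordinate ($l\ge0$), and $1\le a\le N$. For each $\alpha$, add one coordinate to each member of $T$. Let $G_\alpha\ge0$ be the vector supported on these three coordinates with

$$
G_{\alpha,j}^2=\tfrac13\big(1-\delta(1+|p_a|^2)\big)+\tfrac1{75}p_a^\top e_j\ \ge\tfrac16,\qquad j=1,2,3.
$$

Let $G$ have the columns $G_\alpha$, so that $\|G\|\le1$. Put $\Sigma=\operatorname{diag}(\sigma_T)$ and $b_\alpha(Y)=\delta^{7/4}\sqrt{w_a}\,Y_l$. Add to the form

$$
x^\top G(\Sigma+\Delta)G^\top x+2x^\top Gb(Y),\qquad\Delta=\delta^{5/4}\hat\Delta,
$$

with $\hat\Delta$ defined below.

So far we have used $O(N)=o(n)$ coordinates. Add $m-m_0$ blocks of size one, and pad one carrier to reach order $n$, in both cases with zero rows and columns. The resulting matrix is

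$$
A=A_0+G\Delta G^\top, \tag{4.3}
$$

where $A_0$ does not depend on the tables and $\|A_0\|=O(1)$.

Before defining $\hat\Delta$, we mask the tables. List the numbers $\sqrt{v_b}$ and $\sqrt{1-v_b}$ of all lookups (3.2) in a vector $\mathbf v\in[0,1]^{K'}$, where $K\le K'=O(K)$. Let

$$
W=\operatorname{diag}(\mathbf v)+Z. \tag{4.4}
$$

Here $Z$ is symmetric, with independent centered Gaussian entries on and above the diagonal. Their standard deviation is $\tau$ on the diagonal and $(K')^6$ off it. With probability $1-o(1)$, every entry is within $K$ standard deviations of zero. We assume this event until section 5.2.

In each of the first two components of (3.2), replace $\sum_b\mathbf v_b\beta_b^2$ by $\sum_{b,b'}W_{bb'}\beta_b\beta_{b'}$, using the corresponding principal block of $W$. The large off-diagonal noise has no effect, because $\beta_b\beta_{b'}=0$. The gates change by at most $P\tau$ in $C^1$.

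For a $K$-smooth $F$, let $R(i,l,F)$ be the vector with entries $\sigma_TF_a\sqrt{w_a}$ at the indices $(i,T,l,a)$, and zeros elsewhere. For each term (3.3) of $\sum_kg_k+\epsilon_1g_*$, add to $\hat\Delta$ its coefficient times the symmetric part of $R(i,l,F)R(j,l',\tilde F)^\top$. The masked sums are treated term by term, with $F=\beta_b$, $\tilde F=\beta_{b'}$ and coefficient $W_{bb'}$. Then $\|\hat\Delta\|\le P$, and a product with $\Delta$ costs $O(1)$ products with $W$.

For a choice of signs, define

$$
u_\alpha(Y)=\begin{cases}\sigma_T\sqrt{w_a}\,k_a(z^{(i)})\,Y_l&\text{if $T$ is active},\\0&\text{otherwise.}\end{cases}
$$

By Lemma 4.1(ii), $R(i,l,F)^\top u=\nu_iF(z^{(i)})Y_l+O(P\xi)$ in $C^1$. A gate that uses the circles $(i,j)$ is thus reproduced with weight $\nu_i\nu_j$, which lies in $[1,900]$ by (4.2). Choosing $\tau$ and then $\xi$ small enough, we obtain

$$
\|u^\top\hat\Delta u-\Phi_\omega\|_{C^1}\le\epsilon_1^2/2 \tag{4.5}
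$$

for every choice of signs, with weights $\omega$ as in Lemma 3.4.

### 4.4. All solutions reveal the key

Let $\lambda_1,\lambda_2,\lambda_3\ne0$ be the shifts of the members of $T$. Put $q_j=\sigma_T/\lambda_j$, with mean $\bar q$, and define

$$
\Omega_\alpha=1-\sum_jG_{\alpha,j}^2q_j=(1-\bar q)+\delta\bar q(1+|p_a|^2)-\tfrac1{75}p_a^\top\sum_jq_je_j. \tag{4.6}
$$

If $q_j=1+\delta e_j^\top z$ for all $j$, then $\Omega_\alpha=\delta|z-p_a|^2$. On the carrier coordinates, the Sherman–Morrison formula gives

$$
G^\top(\Lambda-G\Sigma G^\top)^{-1}G=D:=\operatorname{diag}\big(\sigma_T(\Omega_\alpha^{-1}-1)\big). \tag{4.7}
$$

**Proposition 4.3.** *Let $\delta$ be sufficiently small, and let $x\in\mathcal M$ satisfy $\operatorname{res}(x)\le\delta^4$. Normalize the sign of $x$ so that $Y_0=1$. Then its block $y$ satisfies $\|\operatorname{grad}f(y)\|\le\epsilon_0$.*

*Proof.* Let $\tilde x$ collect the carriers, with multipliers $\lambda$ and shift matrix $\tilde\Lambda$. The form can be written as $\tilde x^\top M\tilde x+2\tilde x^\top c(Y)$. By hypothesis,

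$$
(\tilde\Lambda-M)\tilde x=c(Y)+O(\delta^4),\qquad\operatorname{grad}_Y\big(\tilde x^\top c(Y)\big)=O(\delta^4). \tag{4.8}
$$

*Step 1: the multipliers stay on one side of every pole.* Consider a carrier with multiplier $\lambda_j$. Its main coordinates satisfy $(\lambda_j-\mu_k)s_k=\phi_k(z)+O(\delta^4)$ and $\sum_k\|s_k\|^2\le1$. If $|\lambda_j|\le1/2$, then $\sum_k\|\phi_k\|^2\le9/16+O(\delta^4)$, which contradicts Lemma 4.2. So $|\lambda_j|>1/2$, and we give the carrier the sign $\sigma$ of $\lambda_j$. We have

$$
\varphi'(\lambda_j,z)=1-\sum_k\|s_k\|^2+O(\delta^4). \tag{4.9}
$$

Since $\varphi'$ increases with $|\lambda|$, it follows that $|\lambda_j|\ge|\lambda^\sigma(z)|-O(\delta^4)$.

Hence, for every team, $q_j\le1+\delta e_j^\top z+O(\delta^2)$. This follows from (4.1) when the member has the sign of the team, and it is trivial otherwise. By (4.6),

$$
\Omega_\alpha\ge\delta|z-p_a|^2-O(\delta^2)\ge\delta/P .
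$$

The Sherman–Morrison formula and $\|\Delta\|\le P\delta^{5/4}$ now give $\|(\tilde\Lambda-M)^{-1}\|\le P/\delta$.

*Step 2: the multipliers follow the circles.* The matrix $M$ does not couple the main coordinates to the other carrier coordinates. On the latter, $c(Y)$ has norm $O(\delta^{7/4})$. Their squared norm is therefore at most $P\delta^{3/2}$. By (4.9),

$$
\|\lambda-\lambda^*(Y)\|\le P\delta^{3/2}, \tag{4.10}
$$

where $\lambda^*(Y)$ collects the functions $\lambda^\sigma(z)$ for the signs found in Step 1.

*Step 3: elimination of the carriers.* Define

$$
\Psi(Y,\lambda)=\sum_j\lambda_j+c(Y)^\top(\tilde\Lambda-M)^{-1}c(Y).
$$

The vector $\hat x=(\tilde\Lambda-M)^{-1}c(Y)$ is within $P\delta^3$ of $\tilde x$. We have $\partial_{\lambda_j}\Psi=1-\|\hat x_j\|^2$, and $\operatorname{grad}_Y\Psi$ is the gradient of $2\hat x^\top c(Y)$ with $\hat x$ fixed. By (4.8), both are $O(P\delta^3)$.

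Now let $Y$ vary, and let $\lambda$ vary with it so that $\lambda-\lambda^*(Y)$ stays constant. The resulting function of $Y$ has gradient $O(P\delta^3)$ at our point. All expansions below hold for values and first derivatives at that point.

By (4.7),

$$
\Psi=\sum_{\text{carriers}}\varphi(\lambda_j,z)+b^\top(I-D\Delta)^{-1}Db .
$$

The first sum has gradient $O(P\delta^3)$. This follows from (4.1) and (4.10), because $\varphi$ has no linear term in $\lambda_j-\lambda^\sigma(z)$.

For an active team, (4.1), (4.6) and (4.10) give $\delta D_\alpha=\sigma_Tk_a(z)+O(P\delta^{1/2})$. For an inactive team, some $q_j$ is close to $-1$, so $\Omega_\alpha\ge1/4$ and $\delta D_\alpha=O(\delta)$. Expanding the inverse, we find

$$
b^\top(I-D\Delta)^{-1}Db=\delta^{5/2}\Big(\sum_lY_l^2\Big)\sum_{i}\sum_{T\text{ active}}\sigma_T\sum_aw_ak_a(z^{(i)})+\delta^{11/4}u^\top\hat\Delta u+O(P\delta^3).
$$

The sum $\sum_lY_l^2$ is constant, so the first term has negligible gradient by Lemma 4.1(i). Consequently $\|\operatorname{grad}(u^\top\hat\Delta u)\|\le P\delta^{1/4}\le\epsilon_1^2/2$. The conclusion follows from (4.5) and Lemma 3.4. ∎

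## 5. What the queries reveal

### 5.1. A solve is worth few products

The shift in a query is arbitrary, and it may lie among the poles. However, by Lemma 4.1(iii), no shift is close to more than a bounded number of them.

**Lemma 5.1.** *For sufficiently small $\delta$, the matrix (4.3) has a randomized $\eta$-oracle whose answer to any query is computed, except with probability $n^{-2}$, from $O(\log(n/\eta))$ products with $W$ and no other information about $W$.*

*Proof.* Product queries are immediate. Given $(\Lambda,b)$, draw $s$ uniformly from $[-\eta/2,\eta/2]$. Put $\Lambda'=\Lambda+sI$ and $S=A_0-\Lambda'$. Almost surely, $S$ and $A-\Lambda'$ are nonsingular and (4.7) holds at $\Lambda'$.

The matrix $A_0-G\Sigma G^\top$ is supported on $O(1)$ rows and columns. Hence $G^\top S^{-1}G+D$ has rank $O(1)$. In (4.6) we have $|1-\bar q|+\delta|\bar q|\ge\delta$. By Lemma 4.1(iii), all but $O(1)$ entries of $D$ are at most $P/\delta$ in modulus. We can therefore write

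$$
G^\top S^{-1}G=D_0+D_1,\qquad\|D_0\|\,\|\Delta\|\le P\delta^{1/4}\le\tfrac18,\qquad\operatorname{rank}D_1=O(1),
$$

where $D_0$ and $D_1$ do not depend on $W$. Define

$$
\mathcal Z_0=\operatorname{range}D_1+\operatorname{span}\{G^\top S^{-1}b\},\qquad\mathcal Z=\sum_{j<J}(D_0\Delta)^j\mathcal Z_0 .
$$

Let $Q$ be the orthogonal projector onto $\mathcal Z^\perp$. For $0\le t\le1$, put $\Delta_t=\Delta-tQ\Delta Q$ and $S_t=S+G\Delta_tG^\top$. Then $S_0=A-\Lambda'$, while $S_1$ is determined by $O(J)$ products with $\Delta$.

Suppose that $S_ty\in\{0,b\}$, and put $v=G^\top y$. Then $v_0=(I+D_0\Delta_t)v$ lies in $\mathcal Z_0$, and

$$
v=\sum_{j<J}(-D_0\Delta_t)^jv_0+(-D_0\Delta_t)^Jv .
$$

The sum lies in $\mathcal Z$, because $\Delta_t=\Delta$ on $\mathcal Z$. Thus $\|Qv\|\le4^{-J}\|y\|$, and so

$$
\|(S_0-S_t)y\|\le4^{-J}\|y\|. \tag{5.1}
$$

Choose $J=O(\log(n/\eta))$ with $4^{-J}\le\eta/(2n^3)$. Except with probability $n^{-2}$, every eigenvalue of $S_0$ exceeds $4^{-J}$ in modulus. In that case (5.1) shows that no $S_t$ is singular, so $n_+(S_1)=n_+(S_0)$. The oracle returns $S_1^{-1}b$ and $n_+(S_1)$, which satisfy (2.1) by (5.1). In the exceptional case it returns $S_0^{-1}b$ and $n_+(S_0)$. ∎

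### 5.2. A product is worth few table entries

Without the noise in (4.4), one product would reveal all of $\mathbf v$. With it, products are hardly more informative than single entries. In the next lemma $Z$ is an unconditioned Gaussian matrix.

**Lemma 5.2.** *Any algorithm making $T\le K'$ adaptive products with $W$ can be simulated by an algorithm that reads at most $8T$ entries of $\mathbf v$. The error in total variation is $o(1)$, uniformly in $\mathbf v\in[0,1]^{K'}$.*

*Proof.* For a subspace $\mathcal V$ of dimension at most $T$, let $\mathcal S_{\mathcal V}$ be the span of the matrices $vu^\top+uv^\top$ with $v\in\mathcal V$ and $u\in\mathbb R^{K'}$. Knowing $W$ on $\mathcal V$ is equivalent to knowing $\operatorname{tr}(SW)$ for all $S\in\mathcal S_{\mathcal V}$. Every such $S$ has rank at most $2T$. Give $\mathcal S_{\mathcal V}$ the Euclidean norm

$$
\|S\|_*^2=\operatorname{Var}\operatorname{tr}(SZ)=\tau^2\sum_bS_{bb}^2+2(K')^{12}\sum_{b\ne b'}S_{bb'}^2 .
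$$

Put $\varepsilon=(K')^{-4}$. Call an index $b$ *exposed* if $|S_{bb}|>\varepsilon\|S\|_*$ for some $S\in\mathcal S_{\mathcal V}$. The set of exposed indices grows with $\mathcal V$.

We claim that at most $8T$ indices are exposed. Let $S$ be a standard Gaussian element of $(\mathcal S_{\mathcal V},\|\cdot\|_*)$. Its off-diagonal part has expected squared Frobenius norm at most $(K')^{-10}$. That part therefore has norm below $\varepsilon/2$ with probability $1-o(1)$.

For an exposed $b$, the entry $S_{bb}$ has standard deviation above $\varepsilon$, so $|S_{bb}|>\varepsilon/2$ with probability above $0.6$. With probability above $0.4$, this holds for at least a quarter of the exposed indices. Both events occur for some $S$. The principal submatrix of this $S$ on those indices is nonsingular, so their number is at most $2T$. This proves the claim.

At step $t$, let $\mathcal V_t$ be the span of the first $t$ queries. The simulator reads the entries exposed by $\mathcal V_t$ and sets the others to zero, obtaining $\mathbf v^{(t)}$. It samples the answer from its conditional law given the earlier answers, as if $\mathbf v$ were $\mathbf v^{(t)}$.

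Fix a history. The true and simulated conditional laws are Gaussian with the same covariance. Once the query vectors are fixed, the difference of their means does not depend on the earlier answers. By the chain rule, their Kullback–Leibler divergence is at most that between the two laws of $W|_{\mathcal V_t}$ for this fixed subspace. The latter equals

$$
\frac12\sup_{0\ne S\in\mathcal S_{\mathcal V_t}}\frac{\big(\sum_bS_{bb}(\mathbf v_b-\mathbf v_b^{(t)})\big)^2}{\|S\|_*^2}\le\frac12(K'\varepsilon)^2 .
$$

Summing over $t$ and applying Pinsker's inequality completes the proof. ∎

### 5.3. Proof of Theorem 2.3

Draw the tables and $Z$, and form the matrix (4.3). On the event assumed after (4.4), $\|A\|\le C_1$ for a constant $C_1\ge1$. The matrix of the theorem is $\frac34I+A/(4C_1)$ on this event, and $I$ otherwise. Queries, answers and residuals transform accordingly, and the backward error does not increase. Choose $C$ so that $4C_1n^{-C}\le\delta^4$ for large $n$.

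Suppose that an algorithm makes at most $n^{1-\gamma}\le n^{1-7/d}$ queries to the oracle of Lemma 5.1 and succeeds with probability $q$. By Proposition 4.3 and Lemma 3.2, a successful output determines $\kappa_{K-2}$.

Since $\gamma/8\le1/d$, we have $\log(n/\eta)=O(n^{1/d})$. By Lemma 5.1, $O(n^{1-6/d})$ products with $W$ find $\kappa_{K-2}$ with probability $q-o(1)$. Each entry of $\mathbf v$ is a function of one table cell. By Lemma 5.2, reading $O(n^{1-6/d})$ cells also finds the key with probability $q-o(1)$. This number is $o(K^{1-2/d})$, so Lemma 3.1 gives $q=o(1)$. ∎

## 6. Concluding remarks

For fixed $m$, a Newton step for the MEP is about as cheap as a classical RQI step. We have shown that, for a sufficiently large constant $m$, no method assembled from products, backward stable shifted solves and inertia counts needs substantially fewer queries, in the worst case and at inverse polynomial accuracy, than one that reconstructs the matrix. This is compatible with local quadratic convergence and with the good behavior on random matrices reported in [22].

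The theorem bounds queries. It does not apply to methods that read entries of $A$, and its proof needs $\eta>0$. The hard matrices are positive definite and well conditioned, but their blocks have very unequal sizes and their diagonal blocks are not identities. The constants $m_0$ and $C$ are large, and we have not optimized them. It remains open whether a polylogarithmic number of solves suffices to find a solution when $m=3$.
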